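\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,fullpage}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\keywords{Autoregressive process, Blackwell order, Chebyshev polynomial, Gaussian noise, Least favourable noise, Skorokhod embedding.}

\begin{document}

\title[White noise is least informative]{White noise is the least informative stationary Gaussian noise for an autoregressive process}
\author{Claude}
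\date{Autonomous unpublished manuscript}

\begin{abstract}
The asymptotic efficiency bound for a stable autoregressive process driven by a known regular stationary Gaussian noise does not depend on the noise. We determine the direction in which the noise acts at a fixed sample size. For the order one, a sample driven by any nondegenerate stationary Gaussian noise can be turned exactly, by a randomization which does not use the parameter, into a sample of the same size driven by white noise. White noise is thus least favourable in every decision problem. More precisely, the experiments of size $n$ are classified by the $n-1$ critical values of a polynomial attached to the noise, and the information increases with the modulus of each of them. For any order, white noise minimizes the Fisher information and the power of every Neyman--Pearson test. However, for each coloured noise the randomization ceases to exist when the order is large.
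\end{abstract}

\maketitle

\section{Introduction.}

The exact maximum likelihood estimator (MLE) of an autoregressive process driven by a stationary Gaussian noise with known covariance was studied by Brouste, Cai and Kleptsyna \cite{BCK14}. For a stable process and a regular noise, they proved that it is asymptotically normal with the same covariance matrix as under white noise. Soltane \cite{Sol18} obtained almost sure limit theorems and the LAN property, which shows that the efficiency bound and the local power of the optimal invariant test do not depend on the noise either. A change-point test in the same model is treated in \cite{BCSW20}. All these results are asymptotic, and the colour of the noise vanishes in the limit.

\medskip

As in these works, the process starts from rest:
\begin{equation}\label{model}
X_k=\sum_{i=1}^p\theta_iX_{k-i}+\xi_k\quad(k\geqslant1),\qquad X_k=0\quad(k\leqslant0).
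\end{equation}
We ask what happens before the limit. \emph{With $n$ observations, can a coloured noise ever make inference on $\theta$ harder than white noise does?}

For a parameter in the mean of a Gaussian vector, such comparisons reduce to inequalities between information matrices \cite{HT74}, and correlation can be harmful \cite{ST92}. In (\ref{model}) the parameter enters the covariance and this reduction is not available. Prewhitening does not settle the matter either. The Durbin--Levinson filter does not commute with the shift, and it produces an inhomogeneous Markov chain of dimension $2p$ instead of an autoregressive process \cite{BCK14,Sol18}. We know of no earlier finite sample comparison of these experiments.

\medskip

For $p=1$ we show that the answer is no, in the strongest possible sense. For every $n$, the coloured experiment is more informative than the white one in the sense of Blackwell \cite{Bla53}, on the whole line $\theta\in\dR$. We also compare coloured noises with each other and find all pairs of noises which give equivalent experiments. For arbitrary $p$, the comparison with white noise holds for every pair of parameter values. For $p$ large it does not hold for all parameter values at once.

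The proof for $p=1$ rests on an exact formula for the Laplace transform of the sufficient statistic. The noise enters this formula through a single polynomial, which is the Chebyshev polynomial in the white case. We show that increasing the modulus of one of its critical values amounts to observing a Brownian motion with drift $\theta$ during an additional random time.

Section \ref{SecPre} introduces this polynomial. The results are stated in Section \ref{SecMain} and discussed in Section \ref{SecConc}. Section \ref{SecAux} gathers the lemmas on which the proofs of Section \ref{SecProofs} rely.

\section{Preliminaries.}\label{SecPre}

\subsection{Model and assumptions.}

We write $A^*$ for the transpose of $A$, $\Vert A\Vert_F$ for its Frobenius norm and $Id_n$ for the identity matrix. The Chebyshev polynomials are defined by $T_k(\cos\phi)=\cos k\phi$.

Fix $n\geqslant2$. The noise is centered, Gaussian and stationary, with a known covariance function $r$ normalized by $r(0)=1$. Our only hypothesis is that $\Gamma=(r(i-j))_{1\leqslant i,j\leqslant n}$ is positive definite. We denote by $\cT_n$ the set of positive definite symmetric Toeplitz matrices of size $n$ with unit diagonal. The variance of the last innovation is
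\[
\sigma_n^2(\Gamma)=\operatorname{Var}(\xi_n\mid\xi_1,\dots,\xi_{n-1})=1/(\Gamma^{-1})_{nn}=1/(\Gamma^{-1})_{11}.
\]
Let $S$ be the shift on $\dR^n$, given by $(Sx)_1=0$ and $(Sx)_k=x_{k-1}$. The sample $X=(X_1,\dots,X_n)^*$ satisfies
\[
P_\theta X=(\xi_1,\dots,\xi_n)^*,\qquad P_\theta=Id_n-\sum_{i=1}^p\theta_iS^i .
\]
Its law is denoted by $\dP^\Gamma_\theta$, and $\cE_p(\Gamma)=\{\dP_\theta^\Gamma,\ \theta\in\dR^p\}$ is the corresponding experiment. No stability condition is imposed on $\theta$.

\subsection{Transformation of the covariance.}\label{SecNodes}

Let $\Lambda_n$ be the set of sequences $1=\lambda_0>\lambda_1>\dots>\lambda_n=-1$. For $\lambda\in\Lambda_n$ put
\[
\omega(y)=\prod_{j=0}^n(y-\lambda_j),\qquad w_j=\frac{(-1)^j}{\omega'(\lambda_j)}>0,\qquad\kappa=\sum_{j=0}^nw_j .
\]
By Lemma \ref{LemNodes} below, the formula
\begin{equation}\label{nodes}
r(k)=\frac1\kappa\sum_{j=0}^nw_jT_k(\lambda_j),\qquad0\leqslant k\leqslant n-1,
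\end{equation}
defines a bijection from $\Lambda_n$ onto $\cT_n$. The \emph{nodes} $\lambda_1,\dots,\lambda_{n-1}$ of $\Gamma$ are recovered as the roots of
\begin{equation}\label{pencil}
y\longmapsto\det\left(\frac{r(i-j-1)+r(i-j+1)}2-y\,r(i-j)\right)_{1\leqslant i,j\leqslant n-1}.
\end{equation}
This parametrization is classical. The nodes are the cosines of the line spectral frequencies \cite{Ita75}, and (\ref{nodes}) is the average of the two principal representations of a moment sequence \cite[Chapter II]{KS66}.

Let $\Delta_\Gamma$ be the polynomial of degree $n$ such that
\[
\Delta_\Gamma(\lambda_j)=(-1)^j,\qquad0\leqslant j\leqslant n.
\]
Its leading coefficient is $\kappa$. It has one simple zero $\zeta_j$ in each interval $(\lambda_j,\lambda_{j-1})$, hence one critical point $y_j$ in each interval $(\zeta_{j+1},\zeta_j)$.

\begin{defi}
The heights of the noise are $h_j(\Gamma)=|\Delta_\Gamma(y_j)|$ for $1\leqslant j\leqslant n-1$. We write $h(\Gamma)$ for the vector of heights, and we compare such vectors coordinatewise.
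\end{defi}

Since $\lambda_j\in(\zeta_{j+1},\zeta_j)$, all the heights are at least $1$. For white noise, (\ref{pencil}) gives $\lambda_j=\cos(j\pi/n)$. Hence $\Delta_{Id_n}=T_n$ and all the heights are equal to $1$.

\subsection{Comparison of experiments and reminders of known results.}

\begin{defi}
An experiment $\cE=\{\dP_\theta\}$ is at least as informative as $\cE'=\{\dP'_\theta\}$, written $\cE\succeq\cE'$, if there is a Markov kernel $K$, not depending on $\theta$, such that $\dP_\theta K=\dP'_\theta$ for all $\theta$. The experiments are equivalent if $\cE\succeq\cE'$ and $\cE'\succeq\cE$.
\end{defi}

We refer to \cite{Tor91} for this theory. When $p=1$, the likelihood ratio is
\begin{equation}\label{LR}
\frac{\dd\dP^\Gamma_\theta}{\dd\dP^\Gamma_0}=e_\theta(N,V),\qquad N=X^*\Gamma^{-1}SX,\quad V=X^*S^*\Gamma^{-1}SX,
\end{equation}
where $e_\theta(m,t)=\exp(\theta m-\theta^2t/2)$. The MLE is $N/V$, and the observed information $V$ is the bracket $\langle M\rangle_n$ of \cite{BCK14,Sol18}. Let $\pi_\Gamma$ be the law of $(N,V)$ under $\dP_0^\Gamma$. Its law under $\dP^\Gamma_\theta$ is then $e_\theta\pi_\Gamma$.

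We shall use the two following theorems.

\begin{theo}[Rost \cite{Ros71}]\label{Rost}
Let $(Z_t)$ be a standard Markov process with potential kernel $U(z,B)=\int_0^\infty\dP_z(Z_t\in B)\,\dd t$. Let $\pi'$ and $\pi$ be probability measures such that $\pi'U$ is $\sigma$-finite and $\pi U\leqslant\pi'U$. If $Z_0$ has law $\pi'$, there is a randomized stopping time $\tau$ such that $\dP(\tau<\infty,\ Z_\tau\in\cdot\,)=\pi$.
\end{theo}

\begin{theo}[Weyl \cite{Wey49}]\label{Weyl}
For an invertible matrix, the vector of the logarithms of the singular values majorizes the vector of the logarithms of the moduli of the eigenvalues.
\end{theo}

\section{Main results.}\label{SecMain}

\subsection{The autoregressive process of order one.}

\begin{theo}\label{ThWhite}
For all $n\geqslant2$ and all $\Gamma\in\cT_n$,
\[
\cE_1(\Gamma)\succeq\cE_1(Id_n).
\]
The two experiments are equivalent only if $\Gamma=Id_n$.
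\end{theo}

\begin{proof}
See Section \ref{ProofHeights}.
\end{proof}

Consequently, each estimator, test or confidence set designed for white noise has a randomized counterpart under $\Gamma$ with exactly the same distribution for every $\theta$, whether stable, explosive or a unit root. For any subset of parameters and any nonnegative loss, the minimax risk and all the Bayes risks are largest at $\Gamma=Id_n$.

Theorem \ref{ThWhite} is the extreme case of a comparison between two noises.

\begin{theo}\label{ThHeights}
Let $\Gamma,\Gamma'\in\cT_n$.
\begin{enumerate}
\item[(i)] If $h(\Gamma)\geqslant h(\Gamma')$, then $\cE_1(\Gamma)\succeq\cE_1(\Gamma')$.
\item[(ii)] The experiments $\cE_1(\Gamma)$ and $\cE_1(\Gamma')$ are equivalent if and only if $h(\Gamma)=h(\Gamma')$.
\item[(iii)] Every $h\in[1,\infty)^{n-1}$ is the vector of heights of exactly $2^m$ matrices of $\cT_n$, where $m$ is the number of indices $j$ such that $h_j>1$.
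\end{enumerate}
\end{theo}

\begin{proof}
See Section \ref{ProofHeights}.
\end{proof}

\begin{rem}
A generic experiment is thus shared by $2^{n-1}$ different noises. For example, if $n=3$ and $0<\rho<1$, the four covariances $(r(1),r(2))=(\pm\rho,\rho^2)$ and $(0,\pm\rho)$ all give $\Delta_\Gamma(y)=y+4y(y^2-1)/(1-\rho^2)$.
\end{rem}

The next result describes the surplus of information. Under $\dQ_\theta$, let $Z_0$, $W$ and $\upsilon$ be independent, where $Z_0$ has the law $e_\theta\pi_{\Gamma'}$, $W$ is a Brownian motion with drift $\theta$ started at $0$, and $\upsilon$ is uniform on $[0,1]$. Let $(\mathcal G_t)$ be the right-continuous filtration generated by $Z_0$, $\upsilon$ and $(W_s)_{s\leqslant t}$.

\begin{prop}\label{PropBM}
Suppose that $h(\Gamma)\geqslant h(\Gamma')$. There is a $(\mathcal G_t)$-stopping time $\tau$, not depending on $\theta$, such that under every $\dQ_\theta$ it is finite a.s. and
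\[
Z_0+(W_\tau,\tau)\ \text{ has the law }\ e_\theta\pi_\Gamma .
\]
Under $\dQ_0$, the mean of $\tau$ is $\sigma_n^{-2}(\Gamma)-\sigma_n^{-2}(\Gamma')$.
\end{prop}

\begin{proof}
See Section \ref{ProofBM}.
\end{proof}

In particular, for all $n$ and $\theta$, the bracket $\langle M\rangle_n$ is stochastically smallest under white noise.

\subsection{Autoregressive processes of any order.}

Let $\Pi_\alpha^\Gamma(\theta,\theta')$ be the power of the most powerful test of level $\alpha$ of $\dP^\Gamma_\theta$ against $\dP_{\theta'}^\Gamma$. Let $I_n^\Gamma(\theta)$ be the Fisher information matrix of $\cE_p(\Gamma)$.

\begin{theo}\label{ThPairs}
For all $p\geqslant1$, $n\geqslant2$, $\Gamma\in\cT_n$, $\theta,\theta'\in\dR^p$ and $\alpha\in(0,1)$,
\begin{equation}\label{power}
\Pi_\alpha^\Gamma(\theta,\theta')\geqslant\Pi_\alpha^{Id_n}(\theta,\theta').
\end{equation}
Moreover, for $a\in\dR^p$ and $g=(\sum_ia_iS^i)P_\theta^{-1}$,
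\begin{equation}\label{Fisher}
a^*I_n^\Gamma(\theta)a=a^*I_n^{Id_n}(\theta)a+\frac12\left\Vert\Gamma^{-\frac12}(g\Gamma-\Gamma g)\Gamma^{-\frac12}\right\Vert_F^2 .
\end{equation}
\end{theo}

\begin{proof}
See Section \ref{ProofPairs}.
\end{proof}

By Blackwell's criterion for dichotomies \cite{Bla53}, (\ref{power}) says that the coloured experiment is at least as informative as the white one on every set of two parameter values. The kernel depends on the pair, and in general this cannot be avoided.

\begin{theo}\label{ThFail}
Let $(\xi_k)_{k\geqslant1}$ be a centered stationary Gaussian sequence whose covariance matrices $\Gamma_n$ belong to $\cT_n$ for all $n$. If it is not a white noise, then the relation $\cE_p(\Gamma_{p+1})\succeq\cE_p(Id_{p+1})$ fails for all sufficiently large $p$.
\end{theo}

\begin{proof}
See Section \ref{ProofFail}.
\end{proof}

\begin{rem}
Stationarity cannot be dropped from Theorems \ref{ThWhite} and \ref{ThPairs}. If $n=2$, $p=1$ and the noise has covariance $\operatorname{diag}(1,c)$, the Fisher information is $1/c$.
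\end{rem}

\section{Conclusion.}\label{SecConc}

The asymptotic results of \cite{BCK14,Sol18} put all regular noises on the same footing. At a fixed sample size they are not equivalent, and white noise is the worst of them. This holds for every decision problem when $p=1$, and for every problem with two parameter values when $p$ is arbitrary.

Some questions remain open. Theorem \ref{ThFail} is proved by compactness and does not give the first order at which the full comparison fails. In particular, we do not decide the case $p=2$. The condition in Theorem \ref{ThHeights} (i) is only shown to be sufficient. Finally, our kernel comes from Rost's existence theorem, and a version suited to simulation would be useful.

\section{Auxiliary results.}\label{SecAux}

A vector $f\in\dR^n$ is identified with the polynomial $f(z)=\sum_kf_kz^{k-1}$. For $\lambda\in\Lambda_n$ and a polynomial $q$ of degree at most $n$, Lagrange's formula gives
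\begin{equation}\label{Lagrange}
\sum_{j=0}^n\frac{(-1)^jw_jq(\lambda_j)}{y-\lambda_j}=\frac{q(y)}{\omega(y)},\qquad\sum_{j=0}^n(-1)^jw_jq(\lambda_j)=\text{coefficient of $y^n$ in $q$}.
\end{equation}
Write $\lambda_j=\cos\phi_j$ with $\phi_j\in[0,\pi]$, and $\mu_j=\frac12(\delta_{e^{i\phi_j}}+\delta_{e^{-i\phi_j}})$. On the unit circle, consider the measures
\[
\mu=\sum_{j=0}^nw_j\mu_j,\qquad\mu^+=2\sum_{j\text{ even}}w_j\mu_j,\qquad\mu^-=2\sum_{j\text{ odd}}w_j\mu_j .
\]
Each of $\mu^+$ and $\mu^-$ has $n$ atoms. By (\ref{Lagrange}) with $q=T_k$, the three measures give the same integral to $z^k$ for $|k|\leqslant n-1$. Finally, put
\[
q_u=T_n-2uT_{n-1}+u^2T_{n-2}.
\]

\begin{lem}\label{LemNodes}
Formula (\ref{nodes}) defines a bijection from $\Lambda_n$ onto $\cT_n$, whose inverse is given by (\ref{pencil}). Moreover, the real polynomials of degree at most $n-2$ have a basis $g_1,\dots,g_{n-1}$ such that
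\begin{equation}\label{diag}
\int g_j\overline{g_k}\,\dd\mu=\delta_{jk},\qquad\int(\re z)\,g_j\overline{g_k}\,\dd\mu=\lambda_j\delta_{jk},
\end{equation}
and such that, for real $u$, the numbers $c_j(u)=\int(z-u)g_j\,\dd\mu$ satisfy
\begin{equation}\label{cj}
c_j(u)^2=w_j\left[1+u^2-2u\lambda_j-(-1)^jq_u(\lambda_j)\right].
\end{equation}
\end{lem}

\begin{proof}
Let $\lambda\in\Lambda_n$ and define $\Gamma$ by (\ref{nodes}). Then $\kappa f^*\Gamma f=\int|f|^2\,\dd\mu$. Since $\mu$ has $2n$ atoms, $\Gamma\in\cT_n$.

Fix $1\leqslant j\leqslant n-1$ and let $\pm$ be the sign of $(-1)^j$. Let $g_j$ be a real polynomial of degree $n-2$, of norm $1$ in $L^2(\mu)$, which vanishes at the atoms of $\mu^\pm$ other than $e^{i\phi_j}$ and $e^{-i\phi_j}$. If $\deg g\leqslant n-2$, then
\[
\int(\re z-\lambda_j)g_j\overline g\,\dd\mu=\int(\re z-\lambda_j)g_j\overline g\,\dd\mu^\pm=0 .
\]
Thus $g_j$ is an eigenvector of the symmetric pencil in (\ref{pencil}), with eigenvalue $\lambda_j$. These $n-1$ eigenvalues are distinct. This proves (\ref{diag}), the inversion formula and the injectivity.

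Up to a real constant, $g_j$ is a product of factors $z^2-2\lambda_kz+1$, of at most one factor $z+1$ and, exactly when $j$ is even, of one factor $z-1$. So $e^{-i(n-2)\phi/2}g_j(e^{i\phi})$ is real for odd $j$ and purely imaginary for even $j$. Computing with $\mu^\pm$, we obtain
\[
2w_j|g_j(e^{i\phi_j})|^2=1,\qquad2w_jg_j(e^{i\phi_j})^2=-(-1)^je^{i(n-2)\phi_j},
\]
and $c_j(u)=2w_j\re[(e^{i\phi_j}-u)g_j(e^{i\phi_j})]$. Now (\ref{cj}) follows from $2(\re b)^2=|b|^2+\re(b^2)$.

It remains to prove the surjectivity. Let $\Gamma\in\cT_n$. Choosing the next partial correlation equal to $1$ or to $-1$ gives two different values of $r(n)$ for which the Toeplitz matrix of size $n+1$ is positive semidefinite and singular. By the Carath\'eodory--Toeplitz theorem, each of these matrices is the moment matrix of a symmetric probability measure on the circle. This measure has at most $n$ atoms, because the matrix is singular. Let $\nu^+$ and $\nu^-$ be the images of the two measures under $z\mapsto\re z$.

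The signed measure $\nu^+-\nu^-$ is nonzero and annihilates the polynomials of degree less than $n$, so it has at least $n+1$ atoms. Suppose that $\nu^\pm$ has $k^\pm$ atoms in $(-1,1)$ and $l^\pm$ atoms in $\{-1,1\}$, so that $2k^\pm+l^\pm\leqslant n$. With $l=l^++l^-$, the union of the two supports has at most
\[
k^++k^-+\min(l,2)\leqslant n-\frac l2+\min(l,2)\leqslant n+1
\]
points. Equality must hold throughout. Hence $l=2$, the supports are disjoint, and their union is some $\lambda\in\Lambda_n$. The signed measures on these $n+1$ points which annihilate the polynomials of degree less than $n$ form a line, so $\nu^+-\nu^-$ is a multiple of $\sum(-1)^jw_j\delta_{\lambda_j}$. By disjointness, $\frac12(\nu^++\nu^-)=\kappa^{-1}\sum w_j\delta_{\lambda_j}$, which gives (\ref{nodes}).
\end{proof}

We now compute the Laplace transform of the sufficient statistic. For a positive measure $\eta$ on $\dR^2$, let
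\[
\widehat\eta(u,v)=\int e^{um-vt/2}\,\eta(\dd m,\dd t),\qquad(u,v)\in\cD=\{v>u^2\}.
\]
Since $\cD$ is open, a measure whose transform is finite on $\cD$ is determined by it. Put
\[
Q=\Gamma-u(S\Gamma+\Gamma S^*)+vS\Gamma S^*,\qquad D_\Gamma(u,v)=\frac{\det Q}{\det\Gamma},\qquad\ell(x)=1+v-2ux .
\]
On $\cD$ we have $\ell(x)>0$ for all $x\in[-1,1]$.

\begin{lem}\label{LemLaplace}
On $\cD$, the matrix $Q$ is positive definite and $\widehat\pi_\Gamma=D_\Gamma^{-1/2}$. If moreover $u\neq0$ and $y=(1+v)/(2u)$, then
\begin{equation}\label{formulaD}
D_\Gamma(u,v)=\frac{u^{n-2}}{2(y^2-1)}\left[(v-u^2)\Delta_\Gamma(y)+q_u(y)\right].
\end{equation}
Finally, $\sigma_n^{-2}(\Gamma)=2^{1-n}\kappa$ and, on $\cD$,
\begin{equation}\label{corner}
\frac{(Q^{-1})_{11}}{(\Gamma^{-1})_{11}}=\frac1{D_\Gamma}\prod_{j=1}^{n-1}\ell(\lambda_j).
\end{equation}
\end{lem}

\begin{proof}
Let $G=\Gamma^{-1/2}S\Gamma^{1/2}$. Under $\dP_0^\Gamma$ we have $(N,V)=(\varepsilon^*G\varepsilon,\varepsilon^*G^*G\varepsilon)$, where $\varepsilon=\Gamma^{-1/2}X$ is standard Gaussian. With $C=vG-u\,Id_n$,
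\begin{align*}
v\left[Id_n-u(G+G^*)+vG^*G\right]&=C^*C+(v-u^2)Id_n,\\
v\,\Gamma^{-1/2}Q\,\Gamma^{-1/2}&=CC^*+(v-u^2)Id_n .
\end{align*}
The right-hand sides are positive definite on $\cD$ and have the same determinant. The first assertion follows from the Gaussian integral.

Write $f=f_1+zg$, so that $S^*f=g$, and expand $g=\sum t_jg_j$. By Lemma \ref{LemNodes},
\begin{align*}
\kappa f^*Qf&=\kappa f_1^2+2f_1\int(z-u)g\,\dd\mu+\int\ell(\re z)|g|^2\,\dd\mu\\
&=\kappa f_1^2+2f_1\sum_{j=1}^{n-1}c_j(u)t_j+\sum_{j=1}^{n-1}\ell(\lambda_j)t_j^2 .
\end{align*}
The right-hand side of (\ref{cj}) vanishes for $j=0$ and $j=n$. The Schur complement of the diagonal block of this quadratic form is therefore
\[
\Sigma(u,v)=\kappa-\sum_{j=1}^{n-1}\frac{c_j(u)^2}{\ell(\lambda_j)}=\sum_{j=0}^nw_j\,\frac{v-u^2+(-1)^jq_u(\lambda_j)}{\ell(\lambda_j)} .
\]
This computation is also valid at $u=v=0$, where $Q=\Gamma$ and (\ref{Lagrange}) gives $\Sigma(0,0)=2^{n-1}$. The basis does not depend on $(u,v)$, so
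\[
D_\Gamma=2^{1-n}\,\Sigma\prod_{j=1}^{n-1}\ell(\lambda_j),\qquad(Q^{-1})_{11}=\frac\kappa\Sigma,\qquad(\Gamma^{-1})_{11}=2^{1-n}\kappa .
\]
This proves the last two assertions. If $u\neq0$, then $\ell(\lambda_j)=2u(y-\lambda_j)$ with $|y|>1$, and (\ref{Lagrange}) yields
\[
\Sigma=\frac{(v-u^2)\Delta_\Gamma(y)+q_u(y)}{2u\,\omega(y)},\qquad\prod_{j=1}^{n-1}\ell(\lambda_j)=\frac{(2u)^{n-1}\omega(y)}{y^2-1}.
\]
Formula (\ref{formulaD}) follows.
\end{proof}

The bijectivity in the next lemma is due to Davis \cite{Dav57}, see also \cite{Kam61}. We give a proof because we need smooth dependence on the heights. Critical values are used as coordinates in a similar way in the spectral theory of Hill's operator \cite{MO75}.

\begin{lem}\label{LemDavis}
Let $\mathcal O$ be the set of real polynomials $\Delta$ of degree $n$ with $n$ simple zeros $\zeta_1>\dots>\zeta_n$ in $(-1,1)$ and with $\Delta(1)=1$, $\Delta(-1)=(-1)^n$. Let $y_1>\dots>y_{n-1}$ be the critical points of $\Delta$. The map $H:\Delta\mapsto(|\Delta(y_j)|)_j$ is a diffeomorphism from $\mathcal O$ onto $(0,\infty)^{n-1}$.

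If $h\in[1,\infty)^{n-1}$ and $\Delta=H^{-1}(h)$, there are numbers $\lambda_j^-\leqslant y_j\leqslant\lambda_j^+$, with $\lambda_j^-\neq\lambda_j^+$ if and only if $h_j>1$, such that the matrices of $\cT_n$ with heights $h$ correspond exactly to the choices of nodes $\lambda_j\in\{\lambda_j^-,\lambda_j^+\}$. All these matrices have $\Delta_\Gamma=\Delta$.
\end{lem}

\begin{proof}
The set $\mathcal O$ is open in an affine space directed by $\{R:\deg R\leqslant n,\ R(\pm1)=0\}$. The points $y_j$ are simple zeros of $\Delta'$, and $|\Delta(y_j)|=(-1)^j\Delta(y_j)$. So $H$ is smooth and its differential is
\begin{equation}\label{dH}
R\longmapsto\left((-1)^jR(y_j)\right)_{1\leqslant j\leqslant n-1},
\end{equation}
which is bijective by Lagrange interpolation.

Suppose that $H(\Delta_k)$ converges in $(0,\infty)^{n-1}$. The polynomials $\Delta_k$ are then uniformly bounded on $[-1,1]$. Along a subsequence they converge, and so do their critical points. The limit polynomial takes nonzero values of alternating signs at $1$, at the limits of the critical points and at $-1$. It therefore belongs to $\mathcal O$. Thus $H$ is a proper local diffeomorphism, hence a covering map.

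An element of $\mathcal O$ is determined by its ordered zeros, on which the only constraint is $\prod(1-\zeta_j)=\prod(1+\zeta_j)$, that is $\sum\operatorname{artanh}\zeta_j=0$. So $\mathcal O$ is homeomorphic to a convex set and is connected. Since $(0,\infty)^{n-1}$ is simply connected, $H$ is bijective.

On $(\zeta_{j+1},\zeta_j)$ the function $(-1)^j\Delta$ increases from $0$ to $h_j$ and then decreases to $0$. Let $\lambda_j^-\leqslant\lambda_j^+$ be the points of this interval where it equals $1$. The last assertions follow from Lemma \ref{LemNodes} and the location of the nodes described in Section \ref{SecNodes}.
\end{proof}

The following positivity property is the heart of the proof. It uses all the noises with the same heights at once.

\begin{lem}\label{LemPos}
Let $\Gamma\in\cT_n$ and let $y_1,\dots,y_{n-1}$ be the critical points of $\Delta_\Gamma$. For each $j$ there is a probability measure $\eta_j$ on $\dR^2$ such that, on $\cD$,
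\[
\widehat\eta_j=D_\Gamma^{-3/2}\prod_{i\neq j}\ell(y_i).
\]
\end{lem}

\begin{proof}
Call a function on $\cD$ admissible if it is the transform of a probability measure. Products and convex combinations of admissible functions are admissible.

Let $f\sim\mathcal N(0,\Gamma^{-1})$. By (\ref{corner}),
\[
\dE\left[\frac{f_1^2}{\dE f_1^2}\exp\left(uf^*S\Gamma f-\frac v2f^*S\Gamma S^*f\right)\right]=D_\Gamma^{-1/2}\,\frac{(Q^{-1})_{11}}{(\Gamma^{-1})_{11}}=D_\Gamma^{-3/2}\prod_{i=1}^{n-1}\ell(\lambda_i),
\]
so the last function is admissible. By (\ref{formulaD}) and Lemma \ref{LemDavis}, all the matrices with the same heights as $\Gamma$ have the same polynomial $D_\Gamma$. Applying the identity to each of them, we see that $D_\Gamma^{-3/2}\prod_i\ell(\lambda_i^\pm)$ is admissible for every choice of the $n-1$ signs.

Now $\ell$ is affine and $\lambda_i^-\leqslant y_i\leqslant\lambda_i^+$. Hence $\ell(y_i)$ is a convex combination of $\ell(\lambda_i^-)$ and $\ell(\lambda_i^+)$, with weights which do not depend on $(u,v)$. Expanding the product shows that $D_\Gamma^{-3/2}\prod_i\ell(y_i)$ is admissible. It remains to multiply by
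\[
\frac1{\ell(y_j)}=\int_0^\infty e^{uy_jt-vt/2}\;\frac12e^{-t/2}\,\dd t,
\]
which is admissible too.
\end{proof}

The last lemma serves for Theorem \ref{ThPairs}. Related inequalities for weighted sums of gamma variables are given in \cite{BDHP87}.

\begin{lem}\label{LemSchur}
For $x\in\dR^n$, let $\gamma_x=\mathcal N(0,\operatorname{diag}(e^{x_1},\dots,e^{x_n}))$, and let $\Pi_\alpha(x)$ be the power of the most powerful test of level $\alpha$ of $\gamma_0$ against $\gamma_x$. If $x'$ majorizes $x$, then $\Pi_\alpha(x')\geqslant\Pi_\alpha(x)$.
\end{lem}

\begin{proof}
The function $\Pi_\alpha$ is symmetric. It is continuous, because $x\mapsto\gamma_x$ is continuous in total variation. Majorization is generated by permutations and transfers between two coordinates. It is therefore enough to show that, whenever $x_1\geqslant x_2$, the lower right derivative at $s=0$ of $\Pi_\alpha(x(s))$ is nonnegative, where $x(s)=(x_1+s,x_2-s,x_3,\dots,x_n)$.

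This is clear for $x=0$, since $\Pi_\alpha\geqslant\alpha=\Pi_\alpha(0)$. For $x\neq0$, the optimal test has a critical region $B=\{t:\sum(1-e^{-x_i})t_i^2>c\}$. We have $\Pi_\alpha(x(s))\geqslant\gamma_{x(s)}(B)$, with equality at $s=0$. Let $\varepsilon$ be standard Gaussian, let $R=\sum(e^{x_i}-1)\varepsilon_i^2$, and let $R'$ be the same sum with $\varepsilon_1$ and $\varepsilon_2$ exchanged. Differentiating the density, we get
\[
\frac{\dd}{\dd s}\gamma_{x(s)}(B)\Big|_{s=0}=\frac12\dE\left[(\varepsilon_1^2-\varepsilon_2^2)\mathbf 1_{R>c}\right]=\frac14\dE\left[(\varepsilon_1^2-\varepsilon_2^2)(\mathbf 1_{R>c}-\mathbf 1_{R'>c})\right].
\]
The last integrand is nonnegative, because $R-R'=(e^{x_1}-e^{x_2})(\varepsilon_1^2-\varepsilon_2^2)$.
\end{proof}

\section{Proofs of the main results.}\label{SecProofs}

\subsection{Proof of Proposition \ref{PropBM}}\label{ProofBM}

\begin{proof}
Write $h=h(\Gamma)$ and $h'=h(\Gamma')$. For $0\leqslant s\leqslant1$, let $\Delta_s=H^{-1}((1-s)h'+sh)$, with critical points $y_j=y_j(s)$. By Lemma \ref{LemDavis}, $\Delta_s$ is smooth in $s$ and is the polynomial of some matrix of $\cT_n$. Let $D_s$ be the corresponding polynomial (\ref{formulaD}), so that $D_0=D_{\Gamma'}$ and $D_1=D_\Gamma$.

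By (\ref{dH}), $\partial_s\Delta_s$ vanishes at $\pm1$ and equals $(-1)^j(h_j-h_j')$ at $y_j$. The number $(y_j^2-1)\prod_{i\neq j}(y_j-y_i)$ has the sign of $(-1)^j$. Lagrange interpolation thus gives
\begin{equation}\label{dDelta}
\partial_s\Delta_s(y)=2^{n-1}(y^2-1)\sum_{j=1}^{n-1}b_j(s)\prod_{i\neq j}(y-y_i),
\end{equation}
with the continuous coefficients
\[
b_j(s)=\frac{2^{1-n}(h_j-h'_j)}{(1-y_j^2)\prod_{i\neq j}|y_j-y_i|}\geqslant0 .
\]
Insert (\ref{dDelta}) in (\ref{formulaD}) and use $2u(y-y_i)=\ell(y_i)$. We obtain
\begin{equation}\label{dD}
\partial_sD_s(u,v)=(v-u^2)\sum_{j=1}^{n-1}b_j(s)\prod_{i\neq j}\ell(y_i),
\end{equation}
first on $\cD\cap\{u\neq0\}$, and then everywhere since both sides are polynomials in $(u,v)$.

Let $\eta_{j,s}$ be the measures given by Lemma \ref{LemPos} for $\Delta_s$. Their transforms are continuous in $s$, so they depend measurably on $s$ by the continuity theorem for Laplace transforms. Define the finite positive measure $\varrho=\int_0^1\sum_jb_j(s)\eta_{j,s}\,\dd s$. By (\ref{dD}),
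\[
-\partial_sD_s^{-1/2}=\frac{v-u^2}2\sum_{j=1}^{n-1}b_j(s)\,\widehat\eta_{j,s}.
\]
Integrating in $s$ and using Lemma \ref{LemLaplace}, we find that on $\cD$
\begin{equation}\label{key}
\frac2{v-u^2}\,\widehat\pi_{\Gamma'}=\frac2{v-u^2}\,\widehat\pi_\Gamma+\widehat\varrho .
\end{equation}

Under $\dQ_0$, the process $Z_t=Z_0+(W_t,t)$ is a Feller process on $\dR^2$. Its potential kernel $U$ satisfies, for $\pi=\pi_\Gamma$ or $\pi_{\Gamma'}$,
\[
\widehat{\pi U}=\widehat\pi\int_0^\infty e^{(u^2-v)t/2}\,\dd t=\frac2{v-u^2}\,\widehat\pi<\infty\quad\text{on }\cD .
\]
In particular $\pi_{\Gamma'}U$ is $\sigma$-finite, and (\ref{key}) means that $\pi_{\Gamma'}U=\pi_\Gamma U+\varrho\geqslant\pi_\Gamma U$. Theorem \ref{Rost} provides a $(\mathcal G_t)$-stopping time $\tau$ such that, under $\dQ_0$, $\tau$ is finite a.s. and $Z_\tau$ has the law $\pi_\Gamma$.

The density of $\dQ_\theta$ with respect to $\dQ_0$ on $\mathcal G_t$ is $e_\theta(Z_0)e_\theta(W_t,t)=e_\theta(Z_t)$. Optional stopping at $\tau\wedge t$, followed by $t\to\infty$, gives
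\begin{equation}\label{Girsanov}
\dQ_\theta(B\cap\{\tau<\infty\})=\dE_{\dQ_0}\left[e_\theta(Z_\tau)\mathbf 1_B\right],\qquad B\in\mathcal G_\tau .
\end{equation}
Since $\int e_\theta\,\dd\pi_\Gamma=1$, it follows that $\tau$ is finite $\dQ_\theta$-a.s. and that $Z_\tau$ has the law $e_\theta\pi_\Gamma$ under $\dQ_\theta$.

Finally, the mean of $V$ under $\dP_0^\Gamma$ is $\operatorname{tr}(GG^*)=\partial_vD_\Gamma(0,0)$, with $G$ as in Lemma \ref{LemLaplace}. By (\ref{dD}), the mean of $\tau$ under $\dQ_0$ is therefore $\int_0^1\sum_jb_j(s)\,\dd s$. By (\ref{dDelta}), this is $2^{1-n}$ times the difference of the leading coefficients of $\Delta_\Gamma$ and $\Delta_{\Gamma'}$. By Lemma \ref{LemLaplace}, it equals $\sigma_n^{-2}(\Gamma)-\sigma_n^{-2}(\Gamma')$.
\end{proof}

\subsection{Proof of Theorems \ref{ThHeights} and \ref{ThWhite}}\label{ProofHeights}

\begin{proof}
Suppose that $h(\Gamma)\geqslant h(\Gamma')$, and keep the notation of the previous proof. Let $K_1(z,\cdot)$ be the conditional law of $Z_0$ given $Z_\tau=z$ under $\dQ_0$. For every Borel set $B\subset\dR^2$, (\ref{Girsanov}) gives
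\[
\int K_1(z,B)\,e_\theta(z)\,\pi_\Gamma(\dd z)=\dE_{\dQ_0}\left[e_\theta(Z_\tau)\mathbf 1_B(Z_0)\right]=\dQ_\theta(Z_0\in B).
\]
So $K_1$ sends $e_\theta\pi_\Gamma$ to $e_\theta\pi_{\Gamma'}$ for all $\theta$. Let $K_2$ be the conditional law of the sample given its sufficient statistic under $\dP_0^{\Gamma'}$. By (\ref{LR}), $K_2$ sends $e_\theta\pi_{\Gamma'}$ to $\dP_\theta^{\Gamma'}$. Computing $(N,V)$ and then applying $K_1$ and $K_2$ defines the kernel required in (i).

The sufficiency in (ii) follows from (i). Conversely, let $(u,v)\in\cD$ and $\theta_\pm=u\pm\sqrt{v-u^2}$. The Hellinger affinity of $\dP_{\theta_+}^\Gamma$ and $\dP_{\theta_-}^\Gamma$ is
\[
\int\sqrt{e_{\theta_+}e_{\theta_-}}\,\dd\pi_\Gamma=\widehat\pi_\Gamma(u,v)=D_\Gamma(u,v)^{-1/2}.
\]
A Markov kernel cannot decrease an affinity. Equivalent experiments therefore have $D_\Gamma=D_{\Gamma'}$. By (\ref{formulaD}) they have $\Delta_\Gamma=\Delta_{\Gamma'}$, hence the same heights. Assertion (iii) is contained in Lemma \ref{LemDavis}.

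Theorem \ref{ThWhite} follows, because $h(\Gamma)\geqslant(1,\dots,1)=h(Id_n)$ and, by (iii), no other matrix has all its heights equal to $1$.
\end{proof}

\subsection{Proof of Theorem \ref{ThPairs}}\label{ProofPairs}

\begin{proof}
Let $J$ be the matrix which reverses the order of the coordinates. It commutes with $\Gamma$, hence with $\Gamma^{\pm1/2}$. Since $JSJ=S^*$, the matrix $Jg$ is symmetric whenever $g$ is a polynomial in $S$. For such a $g$, put $G=\Gamma^{-1/2}g\,\Gamma^{1/2}$.

Take first $g=P_\theta P_{\theta'}^{-1}$, which is a polynomial in the nilpotent matrix $S$. The vector $\Gamma^{-1/2}P_\theta X$ has the law $\mathcal N(0,Id_n)$ under $\theta$ and $\mathcal N(0,GG^*)$ under $\theta'$. After a rotation, $\Pi_\alpha^\Gamma(\theta,\theta')=\Pi_\alpha(x^\Gamma)$, where $x^\Gamma$ is twice the vector of the logarithms of the singular values of $G$.

The matrix $JG=\Gamma^{-1/2}(Jg)\Gamma^{1/2}$ has the same singular values as $G$ and the same eigenvalues as $Jg$. As $Jg$ is symmetric, the moduli of these eigenvalues are the singular values of $g$. By Theorem \ref{Weyl}, $x^\Gamma$ majorizes $x^{Id_n}$, and Lemma \ref{LemSchur} gives (\ref{power}).

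Take now $g$ as in (\ref{Fisher}). Up to a constant, the log-likelihood is $-\frac12\Vert\Gamma^{-1/2}P_\theta X\Vert^2$, whence $a^*I_n^\Gamma(\theta)a=\Vert G\Vert_F^2$. The matrix $\widetilde G=\Gamma^{1/2}g\,\Gamma^{-1/2}$ equals $JG^*J$, so $\Vert\widetilde G\Vert_F=\Vert G\Vert_F$. Moreover $\operatorname{tr}(G\widetilde G^*)=\Vert g\Vert_F^2$. Therefore $\Vert G-\widetilde G\Vert_F^2=2\Vert G\Vert_F^2-2\Vert g\Vert_F^2$, which is (\ref{Fisher}).
\end{proof}

\subsection{Proof of Theorem \ref{ThFail}}\label{ProofFail}

\begin{proof}
Suppose that the relation holds for infinitely many $p$. We show that the noise is white. Put
\[
\xi(z)=\sum_{k\geqslant1}\xi_kz^{k-1},\qquad\xi^\perp(z)=\sum_{k\geqslant1}\left(\xi_k-r(k-1)\xi_1\right)z^{k-1},
\]
so that $\xi^\perp$ is independent of $\xi_1$.

\medskip
\emph{Step 1: a factorization of white noise.} We use the usual averaging argument for translation experiments, which goes back to Boll (see \cite{Tor91}). Fix $p$ for which the relation holds, and compute with power series modulo $z^{p+1}$. Then $X=\xi/P_\theta$, where $P_\theta(z)=1-\sum\theta_iz^i$. When $f(0)\neq0$, let $L(f)\in\dR^p$ be the vector of the coefficients of $z,\dots,z^p$ in $\log(f/f(0))$. The map $\theta\mapsto t=-L(P_\theta)$ is a bijection of $\dR^p$, and observing $X$ amounts to observing $(\xi_1,L(\xi)+t)$.

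Realize the output $Y$ of the kernel as a measurable function of $X$ and of an independent uniform variable $\upsilon$. Then $Y/X=\psi(\xi_1,L(\xi)+t,\upsilon)$ for some measurable $\psi$ which does not depend on $\theta$. For every $t$, the $p+1$ coefficients of
\[
P_\theta Y=\xi\cdot\psi(\xi_1,L(\xi)+t,\upsilon)
\]
form a standard Gaussian vector. This remains true if $t$ is random, uniform on $[-R,R]^p$ and independent of $(\xi,\upsilon)$. The total variation distance between the laws of $(\xi,L(\xi)+t,\upsilon)$ and $(\xi,t,\upsilon)$ is at most $\dE\min(1,\Vert L(\xi)\Vert_1/(2R))$. Choose $R$ so that this is less than $1/p$.

Let $\eta^{(p)}=\psi(\xi_1,t,\upsilon)$, viewed as a polynomial of degree at most $p$. Then $(\xi_1,\eta^{(p)})$ is independent of $\xi^\perp$. Moreover, the law of the first $p+1$ coefficients of $\xi\eta^{(p)}$ is within $1/p$ of the standard Gaussian law.

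On $\{\xi_1\neq0\}$, each coefficient of $\eta^{(p)}$ is a fixed continuous function of finitely many coefficients of $\xi$ and $\xi\eta^{(p)}$. The laws of $(\xi,\eta^{(p)})$ are therefore tight for the product topology. A limit point $(\xi,\eta)$ has the two following properties: the formal series $\varepsilon=\xi\eta$ has i.i.d. standard Gaussian coefficients, and $\xi^\perp$ is independent of $\mathcal H=\sigma(\xi_1,\eta)$.

\medskip
\emph{Step 2: $\eta$ has no pole and no zero in $(-1,1)$.} The series $\xi$ and $\varepsilon$ converge a.s. in the unit disc. So $\eta$ is the Taylor series of a meromorphic function on the disc, which is finite and nonzero at $0$. Conditionally on $\mathcal H$, this function is deterministic, while $\xi(x)$ is Gaussian with variance $\operatorname{Var}\xi^\perp(x)$. This variance is positive for $0<|x|<1$. Otherwise $z\mapsto(1-xz)^{-1}$ would be constant a.e. for the spectral measure of the noise, this measure would be a single atom, and $\Gamma_2$ would be singular.

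A real pole of $\eta$ would have to be a zero of $\xi$, and this has conditional probability zero. If $x$ is a real zero of $\eta$, then $\varepsilon(x)=0$ and $\varepsilon'(x)=\xi(x)\eta'(x)$. In that case $1/|\varepsilon'(x)|$ has an infinite conditional expectation. On the other hand, for $0<c<1$,
\[
\sum_{|x|<c,\ \varepsilon(x)=0}\frac1{|\varepsilon'(x)|}\leqslant\liminf_{k\to\infty}\ \frac k2\int_{-c}^c\mathbf 1_{\{|\varepsilon(x)|<1/k\}}\,\dd x,
\]
where the sum is over real zeros. By Fatou's lemma and $\operatorname{Var}\varepsilon(x)\geqslant1$, the expectation of the right-hand side is at most $2c/\sqrt{2\pi}$. Hence $\eta$ has a.s. no zero in $(-1,1)$.

\medskip
\emph{Step 3: identification of the covariance.} By Step 2, $\eta$ has a constant sign on $(-1,1)$. Thus $\xi(x)\xi(0)$ and $\varepsilon(x)\varepsilon(0)$ have the same sign. The probability that the two coordinates of a centered Gaussian pair have the same sign is a strictly increasing function of their correlation. The pairs $(\xi(x),\xi(0))$ and $(\varepsilon(x),\varepsilon(0))$ therefore have the same correlation.

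Let $F(x)=1+2\sum_{k\geqslant1}r(k)x^k$. We have $\operatorname{Var}\xi(x)=F(x)/(1-x^2)$ and $\operatorname{Cov}(\xi(x),\xi(0))=(1+F(x))/2$. The equality of the correlations reads
\[
\sqrt{1-x^2}\ \frac{1+F(x)}{2\sqrt{F(x)}}=\sqrt{1-x^2}.
\]
It forces $F(x)=1$ on $(-1,1)$, that is $r(k)=0$ for all $k\geqslant1$.
\end{proof}

\end{document}
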